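# How Many Instances Does Distance-Based Learning Need in High Dimensions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radial kernel estimators, nearest-neighbor rules and the basic super-radius estimator of Oyang et al. see the training set only through its distances from the query. This article determines what any procedure can learn from these distances when the dimension $m$ is large. Each class is Gaussian, has covariance eigenvalues in $[1,\kappa]$, and supplies $n$ instances. Let $\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Estimating the density at a point has a sharp threshold at $\log n=(\log m)^2/\theta$. Classification has one at half that value: below it every rule is a coin toss in the worst case, and above it an explicit rule attains the Bayes error. If the classes share a covariance, their Mahalanobis distance is $\Delta$, and $m^k\ll n\ll m^{k+1}$, the minimax error tends to $\Phi(-\frac\Delta2\tanh k\theta)$. Each factor of $m$ in the sample size is worth one step of the conjugate gradient method. Nearest-neighbor votes and decreasing kernels cannot pass the first step with any subexponential number of instances.

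**Keyterms:** kernel density estimation, data classification, nearest neighbors, curse of dimensionality, sample complexity

## I. Introduction

Oyang et al. [1] proposed to avoid the curse of dimensionality by reducing each instance $\mathbf s_i\in\mathbf R^m$ to its super-radius $\|\mathbf s_i-\mathbf v\|^m$, where $\mathbf v$ is the query. They obtained a pointwise mean square error of order $n^{-2/3}$ in every dimension, and they aimed at classifiers that compete with the support vector machine at a lower training cost. Their theorem keeps $m$ fixed, and for $m\ge3$ its hypothesis forces the Laplacian of the density to vanish at $\mathbf v$. It leaves open how much the reduction to distances costs when $m$ is large.

We call a procedure *distance-based* if it is a possibly randomized function of the distances $\|\mathbf s_i-\mathbf v\|$ and the class labels. In fixed dimension, such rules can attain optimal rates, and signed weights or extrapolation in the radius reduce their bias [2-4]. In high dimension, distances concentrate [5], differences of scale mislead the nearest-neighbor rule [6], and kernel estimators have been analyzed with exponentially many instances [7]. Those results concern particular procedures. To our knowledge, the sample complexity of the whole class has not been determined, even for Gaussian data.

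This article determines it for Gaussian classes with covariance eigenvalues in $[1,\kappa]$. The answer is expressed through
$$\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

1. Estimating a density value with vanishing relative error takes $m^{(1+o(1))(\log m)/\theta}$ instances (Theorem 1).
2. Classification takes $m^{(1+o(1))(\log m)/(2\theta)}$ instances. With fewer, every distance-based rule fails completely on some problem that a linear classifier solves from $m$ instances (Theorem 2).
3. With a common covariance and $m^k\ll n\ll m^{k+1}$, the best rule performs like the $k$-th conjugate gradient approximation to Fisher's discriminant (Theorems 3 and 4).
4. In the worst case, monotone rules do no better than $k=1$ whenever $\log n=o(m)$ (Theorem 5). They include nearest-neighbor votes and the classifier built on the basic estimator of [1].

Thus the curse of dimensionality for distances is superpolynomial but far from exponential.

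The error at $k=1$ is the expression that Bickel and Levina [8] found for the independence rule. A staircase at $n=m^k$ also occurs in kernel ridge regression [9], where $k$ is the degree of the function learned. Here the Bayes rule behind the staircase is linear, and $k$ measures how well the covariance can be inverted. We use the duality between polynomial approximation and moment matching [10], polynomial substitutes for an inverse covariance as in [11], and the Chebyshev analysis of conjugate gradients [12].

Section II treats density estimation and Section III treats classification. Section IV evaluates the formulas in an example, and Section V concludes.

## II. The Proposed Density Estimator

We first express a Gaussian density value through the cumulants of the squared distance. We then show that the low-order cumulants contain essentially all the available information.

Fix $\kappa>1$, and let $\mathcal S$ be the set of symmetric $m\times m$ matrices with eigenvalues in $[1,\kappa]$. Limits are taken as $m\to\infty$ with $n=n(m)$. The positive constants $c,C$ depend only on quantities held fixed. We write $A_k$ for a factor of the form $(Ck)^{Ck}$, where $C$ may change between occurrences. If $k=O(\log m)$, then $\log A_k=o((\log m)^2)$.

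Let $f$ be the density of $\mathbf s\sim N(\mu,\Sigma)$, and put $u=\mu-\mathbf v$. Let $P_{u,\Sigma}$ be the law of $D=\|\mathbf s-\mathbf v\|^2$. For a differentiable function $r$, define
$$\Psi(r)=\operatorname{tr}r(\Sigma)+u^Tr'(\Sigma)u,\qquad c_j=\Psi(t^j).$$
For small $\zeta$, a Gaussian integral gives
$$\log E e^{\zeta D}=-\tfrac12\log\det(I-2\zeta\Sigma)+\zeta u^T(I-2\zeta\Sigma)^{-1}u=\sum_{j\ge1}\frac{2^{j-1}c_j}{j}\zeta^j.\tag{1}$$
The same functional gives the density:
$$-2\log f(\mathbf v)=m\log 2\pi+\Psi(\log).\tag{2}$$

We estimate $c_j$ by Good's formula [13]. From $D_1,\dots,D_n$, form $\lfloor n/j\rfloor$ disjoint groups of size $j$. In each group compute $S=\sum_{l=1}^j e^{2\pi il/j}D_l$. Let $\hat c_j$ be the average of $\operatorname{Re}(S^j)/(2^{j-1}j!)$ over the groups. Define $\hat\Psi$ linearly on polynomials by $\hat\Psi(1)=m$ and $\hat\Psi(t^j)=\hat c_j$. We write $\|r\|$ for the largest absolute coefficient of a polynomial $r$.

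**Lemma 1:** If $\deg r\le k\le n$, then $\hat\Psi(r)$ is unbiased for $\Psi(r)$, with variance at most $A_k\|r\|^2(m+\|u\|^2)^k/n$.

**Proof:** By (1), the powers below $\zeta^j$ cancel in $\log Ee^{\zeta S}$, and $\zeta^j$ has coefficient $2^{j-1}c_j$. Hence $ES^j=2^{j-1}j!\,c_j$.

We have $\operatorname{Var}D=2c_2\le C(m+\|u\|^2)$, which settles the variance of $\hat c_1$. For $j\ge2$, centering the $D_l$ does not change $S$. Hypercontractivity gives $\|F\|_p\le(p-1)\|F\|_2$ for $p\ge2$ and every quadratic polynomial $F$ in Gaussian variables [14, Ch. 5]. Therefore $E|S|^{2j}\le(2j^2)^{2j}(\operatorname{Var}D)^j$. Averaging over the groups and summing over $j$ proves the bound. □

Let $T_k$ be the Chebyshev polynomial and let $\tau(t)=(\kappa+1-2t)/(\kappa-1)$, so that $\tau(0)=\cosh\theta$. Define
$$\epsilon_k=\frac1{\cosh k\theta},\qquad p_k(t)=\frac{1-\epsilon_kT_k(\tau(t))}{t},\qquad r_k(t)=\int_1^tp_k(y)\,dy.$$
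Then $r_k$ is a polynomial of degree $k$ with $\|r_k\|\le C^k$. On $[1,\kappa]$,
$$|1-tp_k(t)|\le\epsilon_k,\qquad |(r_k-\log)^{(j)}(t)|\le Ck^2\epsilon_k\quad(j=0,1,2).\tag{3}$$
The proposed estimator is
$$\hat f_k(\mathbf v)=(2\pi)^{-m/2}\exp\left(-\tfrac12\hat\Psi(r_k)\right).$$

The lower bounds use a dual object. Let $1=t_0<\dots<t_k=\kappa$ be the points where $T_k(\tau(t_a))=(-1)^a$. The coefficients of a $k$-th divided difference alternate in sign. Hence there are positive weights $\nu_a$ with sum 1 such that
$$\sum_{a=0}^k(-1)^a\nu_at_ap(t_a)=0\quad\text{whenever }\deg p<k.\tag{4}$$
We write $\nu_k^*$ for the probability measure with mass $\nu_a$ at $t_a$.

Let $H$ denote the Hellinger distance, that is, the $L^2$ distance between the square roots of two densities. The total variation distance between the corresponding samples of size $n$ is at most $\sqrt n\,H$.

**Lemma 2:** Let $\Sigma,\Sigma'\in\mathcal S$, let $\|u\|^2,\|u'\|^2\le4\kappa m$, and let $1\le K\le\sqrt m$. For large $m$,
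$$H(P_{u,\Sigma},P_{u',\Sigma'})\le A_K\Big(\sum_{j=1}^Km^{-j/2}|c_j-c_j'|+m^{(1-K)/2}\Big).$$

**Proof:** *Step 1: a common factor.* Let $\sigma_a$ be the eigenvalues of $\Sigma$, and let $u_a$ be the coordinates of $u$ in an eigenbasis. Comparison of Laplace transforms shows that $P_{u,\Sigma}$ is the convolution of $\chi^2_m$ with a compound Poisson law of jump intensity
$$\ell(y)=\sum_a\Big(\frac{e^{-y/(2\sigma_a)}-e^{-y/2}}{2y}+\frac{u_a^2}{4\sigma_a^2}e^{-y/(2\sigma_a)}\Big),\qquad y>0.\tag{5}$$
Here $0\le\ell(y)\le Cme^{-y/(2\kappa)}$. Let $\tilde\ell$ be the intensity for $(u',\Sigma')$. Then
$$\int y^j(\tilde\ell-\ell)\,dy=2^{j-1}(j-1)!\,(c_j'-c_j).$$
Delete from both laws all jumps larger than $\sqrt m$. This changes $H$, and the integrals above for $j\le K$, by at most $A_Kme^{-\sqrt m/(4\kappa)}\le A_Km^{-K}$. We work with the truncated intensities from now on.

*Step 2: interpolation.* Let $g_N$ be the $\chi^2_N$ density, with $N$ real, and put $g=g_m$. For functions supported on $[0,\infty)$, write $\|h\|_g^2=\int h^2/g$. Let $\Gamma_s$ be the compound Poisson law with intensity $(1-s)\ell+s\tilde\ell$, and put $q_s=g*\Gamma_s$. Then $q_s>0$ on $(0,\infty)$, and
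$$\partial_sq_s=h*\Gamma_s,\qquad h(t)=\int[g(t-y)-g(t)](\tilde\ell-\ell)(y)\,dy.$$
By Cauchy–Schwarz, $(h*\Gamma_s)^2\le q_s\cdot((h^2/g)*\Gamma_s)$. Thus $\|\partial_s\sqrt{q_s}\|_2\le\frac12\|h\|_g$, and integration over $s\in[0,1]$ gives $H\le\frac12\|h\|_g$.

*Step 3: derivatives of $g$.* We claim that
$$\|g^{(j)}(\cdot-y)\|_g\le C(2j/m)^{j/2}\qquad(0\le y\le\sqrt m,\ 1\le j\le m/16).\tag{6}$$
Cauchy–Schwarz gives $\|h_1*h_2\|_{g_{N_1+N_2}}\le\|h_1\|_{g_{N_1}}\|h_2\|_{g_{N_2}}$. As is usual in Fisher information estimates [15], we distribute the derivatives over convolution factors:
$$g^{(j)}(\cdot-y)=g_{m/2}(\cdot-y)*(g'_{m/(2j)})^{*j}.$$
Direct integration gives $\|g_N'\|_{g_N}^2=1/(2N-8)$, which is at most $2j/m$ for $N=m/(2j)$.

For the shifted factor, put $b=m/4-1$. For $t>y$,
$$\frac{g_{m/2}(t-y)^2}{g_{m/2}(t)^2}=e^y(1-y/t)^{2b}\le e^{y(1-2b/t)}\le e^{y(t/(2b)-1)}.$$
The integral of the last expression against $g_{m/2}$ is $e^{-y}(1-y/b)^{-b-1}\le C$. This proves (6).

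*Step 4: expansion.* Expand $g(t-y)$ in $y$ to order $K$, with integral remainder. By (6) and Minkowski's inequality,
$$\|h\|_g\le A_K\Big(\sum_{j\le K}m^{-j/2}\Big|\int y^j(\tilde\ell-\ell)\Big|+m^{-(K+1)/2}\int y^{K+1}(\ell+\tilde\ell)\Big).$$
The last integral is at most $A_Km$, and the lemma follows. □

**Theorem 1:** Consider the densities of $N(\mu,\Sigma)$ with $\Sigma\in\mathcal S$ and $\|\mu-\mathbf v\|^2\le2\kappa m$. Suppose that $\log n/(\log m)^2\to\gamma$.

(a) If $\gamma>1/\theta$, choose $1/\theta<\beta<\gamma$ and $k=\lceil\beta\log m\rceil$. Then $\sup_fE\log^2(\hat f_k(\mathbf v)/f(\mathbf v))\to0$.

(b) If $\gamma<1/\theta$, then for every distance-based estimator $\hat f$ and every $M>1$,
$$\liminf_m\ \sup_fP\big(\hat f/f(\mathbf v)\notin[1/M,M]\big)\ge\tfrac12.$$

**Proof:** (a) By (2) and (3), the bias of $\log\hat f_k$ is at most $Ck^2m\epsilon_k\le Ck^2m^{1-\beta\theta}\to0$. By Lemma 1, its variance is at most $A_km^k/n\to0$.

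(b) Choose $\gamma<\beta<1/\theta$ and $k=\lceil\beta\log m\rceil$. Let $\Sigma\in\mathcal S$ be diagonal with initial entries $t_0,\dots,t_k$. For $0\le a\le k$, set $u_a^2=m\nu_at_a$ when $a$ is even and $(u'_a)^2=m\nu_at_a$ when $a$ is odd. Set all other coordinates to zero.

By (4), $c_j=c_j'$ for $j\le k$. By Lemma 2, the two samples of distances are within $\sqrt n\,A_km^{(1-k)/2}\to0$ in total variation. On the other hand, the two values of $\Psi(\log)$ differ by
$$m\sum_a(-1)^a\nu_a=m\sum_a(-1)^a\nu_a(1-t_ap_k(t_a))=m\epsilon_k\to\infty.$$
The two events of successful estimation are therefore eventually disjoint, and their respective probabilities sum to at most $1+o(1)$. □

The condition on $\|\mu-\mathbf v\|$ holds with probability tending to 1 when the query is drawn from $f$.

## III. The Proposed Classifier

We now observe $n$ independent instances from each of the classes $N(\mu_\pm,\Sigma_\pm)$. The label $Y$ is uniform on $\{+1,-1\}$, and the query $\mathbf v$ is drawn from class $Y$, independently of the training set. The error of a rule is its probability of mispredicting $Y$. Put $\delta=\mu_+-\mu_-$.

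For a polynomial $r$, the *cumulant classifier* predicts the sign of $\hat\Psi_-(r)-\hat\Psi_+(r)$. For $r=r_k$, it selects the class with the larger $\hat f_k(\mathbf v)$. It requires no training, and a query costs $O(n(m+k))$ arithmetic operations.

**Theorem 2:** Consider the problems with $\Sigma_\pm\in\mathcal S$ and $\|\delta\|^2\le m$. Suppose that $\log n/(\log m)^2\to\gamma$.

(a) If $\gamma>1/(2\theta)$, choose $1/(2\theta)<\beta<\gamma$ and $k=\lceil\beta\log m\rceil$. The error of the cumulant classifier with $r=r_k$ exceeds the Bayes error by $o(1)$, uniformly over these problems.

(b) If $\gamma<1/(2\theta)$, every distance-based rule has error at least $\frac12-o(1)$ on some sequence of these problems whose Bayes error tends to 0.

**Proof:** (a) Let
$$\Lambda=\Psi_-(\log)-\Psi_+(\log)=2\log\frac{f_+(\mathbf v)}{f_-(\mathbf v)},$$
and let $\hat\Lambda$ be the statistic of the classifier. Put $d=\|\delta\|+\|\Sigma_+-\Sigma_-\|_F\le C\sqrt m$ and $h=r_k-\log$.

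By symmetry, condition on $Y=+1$. Then $u=\mu_+-\mathbf v\sim N(0,\Sigma_+)$, and
$$\Psi_+(h)-\Psi_-(h)=\operatorname{tr}[h(\Sigma_+)-h(\Sigma_-)]+u^T[h'(\Sigma_+)-h'(\Sigma_-)]u+2\delta^Th'(\Sigma_-)u-\delta^Th'(\Sigma_-)\delta.$$
For symmetric matrices, $\|\phi(A)-\phi(B)\|_F\le\operatorname{Lip}(\phi)\|A-B\|_F$, as one sees by expanding in the two eigenbases. Also, the trace norm is at most $\sqrt m$ times the Frobenius norm. By (3), the displayed quantity therefore has mean absolute value at most $Ck^2\epsilon_k\sqrt m\,d$, and $k^2\epsilon_k\sqrt m\to0$.

Since $E(m+\|\mu_\pm-\mathbf v\|^2)^k\le A_km^k$, Lemma 1 shows that the sampling error tends to 0 in mean square. Hence, uniformly,
$$E|\hat\Lambda-\Lambda|=o(1)(1+d).$$

It suffices to treat sequences along which $d$ is bounded or tends to infinity. In the first case, the excess error is the expectation of $\tanh(|\Lambda|/4)$ on the event that the two signs differ. This is at most $E|\hat\Lambda-\Lambda|\to0$. In the second case, the formula for the Gaussian Kullback–Leibler divergence gives $E[Y\Lambda\mid Y]\ge cd^2$, while $\operatorname{Var}(\Lambda\mid Y)\le Cd^2$. Thus $P(Y\hat\Lambda>0)\to1$.

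(b) *Step 1: a random problem.* Choose $\gamma<\beta<1/(2\theta)$ and $k=\lceil\beta\log m\rceil$. Define $\alpha>0$ by $\beta\theta=\frac12-3\alpha$, and put $\rho=m^{-1/2-\alpha}$. Let $x_1,\dots,x_k$ be the zeros of $T_k\circ\tau$. They are at distance at least $c/k^2$ from the ends of $[1,\kappa]$.

Take $\mu_\pm=(\pm\log m,0,\dots,0)$ and diagonal covariances. Among the coordinates after the first, select $k$ disjoint blocks of size $N=\lfloor(m-1)/k\rfloor$. On block $a$, class $\pm$ has variance $x_a+\xi_a^\pm$, where $\xi^+$ and $\xi^-$ are independent and uniform on $[-\rho,\rho]^k$. All other variances are 1. The Bayes error is at most $\Phi(-\log m)$, where $\Phi$ is the standard normal distribution function. We show that the error of any distance-based rule, averaged over $\xi^\pm$, tends to $\frac12$.

*Step 2: the query.* Replace the law of the query by its law at $\xi^\pm=0$. The Kullback–Leibler divergence is at most $Cm\rho^2\to0$, so the error changes by $o(1)$. Now $\mathbf v=(Yw,\mathbf v')$, where $w\sim N(\log m,1)$ and $(w,\mathbf v')$ is independent of $(Y,\xi^+,\xi^-)$.

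Let $y_a$ be the mean square of the query's coordinates in block $a$. By Chebyshev's inequality, with probability tending to 1,
$$|w|\le2\log m,\qquad\|\mathbf v\|^2\le2\kappa m,\qquad\max_a|y_a-x_a|\le m^{-1/2+\alpha}.$$
Fix such a value of $(w,\mathbf v')$.

*Step 3: coordinates for the cumulants.* The Lagrange polynomials for the nodes $x_a$ are
$$l_a(t)=\frac1k\Big(1+2\sum_{j=1}^{k-1}T_j(\tau(x_a))T_j(\tau(t))\Big).$$
Define polynomials $b_a$ by $b_a(0)=0$ and $(tb_a')'=l_a$. They form a basis of the span of $t,\dots,t^k$, so the numbers $\Psi(b_a)$ determine $c_1,\dots,c_k$.

On $[0,\kappa]$ we have $|l_a|\le2e^{k\theta}$. The same bound holds for $b_a'(t)=t^{-1}\int_0^tl_a$. Markov's inequality for polynomials then gives $|l_a'|,|b_a''|\le Ck^2m^{1/2-3\alpha}$.

For class $+$, write $\xi=\xi^+$. Up to a term that depends on neither $\xi$ nor $Y$, the number $\Psi_+(b_a)/N$ equals
$$G_a(\xi)=\sum_{j=1}^k\Big[b_a(t)+y_jb_a'(t)\Big]_{t=x_j}^{t=x_j+\xi_j}+\frac{(\log m-Yw)^2\,b_a'(1)}N.$$
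With $t=x_j+\xi_j$,
$$\frac{\partial G_a}{\partial\xi_j}=l_a(t)+(y_j-t)b_a''(t)=\mathbf 1_{\{a=j\}}+O(k^2m^{-2\alpha}).$$
Also, $|G_a(0)|\le Ck(\log m)^2m^{-2\alpha}\rho$. Put $\eta=m^{-\alpha}$. For large $m$, we obtain $\|G(0)\|\le\eta\rho$ and $\|DG-I\|\le\eta$, in the maximum norm and its operator norm.

*Step 4: coupling.* It follows that $G$ is injective on $[-\rho,\rho]^k$ and has Jacobian at least $(1-\eta)^k$. Its image lies in that cube dilated by $1+2\eta$. Hence the density of $G(\xi)$ is at most $((1+2\eta)/(1-\eta))^k$ times the uniform density on the dilated cube. For either value of $Y$, the law of $G(\xi)$ is therefore within $3k\eta\to0$ of this uniform law in total variation.

The same argument applies independently to class $-$. We can thus couple the parameters under $Y=+1$ and $Y=-1$ so that, with probability $1-o(1)$, each class has the same $c_1,\dots,c_k$ in both cases. On that event, Lemma 2 bounds the total variation distance between the samples by $\sqrt n\,A_km^{(1-k)/2}\to0$. The observed distances are therefore asymptotically independent of $Y$. □

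The problems in (b) are easy when coordinates are available. With $n=m$, the sample means have errors of bounded norm in probability, while $\|\delta\|\to\infty$. The nearest-centroid rule then has vanishing error.

We next show that polynomial sample sizes become useful when the covariances are exactly equal. Assume from now on that $\Sigma_+=\Sigma_-=\Sigma\in\mathcal S$, that $\Delta^2=\delta^T\Sigma^{-1}\delta>0$ is fixed, and that $k\ge1$ is fixed. Put $z=\mathbf v-(\mu_++\mu_-)/2$, so that $z\sim N(Y\delta/2,\Sigma)$ given $Y$. Define a probability measure $\nu^{(m)}$ on $[1,\kappa]$ by
$$\int h\,d\nu^{(m)}=\Delta^{-2}\delta^T\Sigma^{-1}h(\Sigma)\delta.$$
For a polynomial $p$ and $q(t)=tp(t)$, we have, given $Y$,
$$\delta^Tp(\Sigma)z\sim N\Big(Y\frac{\Delta^2}2\int q\,d\nu^{(m)},\ \Delta^2\int q^2d\nu^{(m)}\Big).\tag{7}$$
We say that a sequence of problems has *limit* $(\nu,\Pi)$ if $\nu^{(m)}\to\nu$ weakly and the empirical eigenvalue distribution of $\Sigma$ tends weakly to $\Pi$.

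**Lemma 3:** Suppose that the limit is $(\nu,\Pi)$, where $\nu$ has at least $k$ support points and $\Pi$ has at least $K$. Let
$$L=(\delta^T\Sigma^jz)_{0\le j<k},\qquad Q=m^{-1/2}(z^T\Sigma^jz-\operatorname{tr}\Sigma^{j+1})_{0\le j<K}.$$
Given $Y$, the pair $(L,Q)$ converges in total variation to a pair of independent Gaussian vectors. The limit of $Q$ does not depend on $Y$, and the limit of $L$ is described by (7) with $\nu$ in place of $\nu^{(m)}$.

**Proof:** Work in an eigenbasis of $\Sigma$. A linear form in $(L,Q)$ is
$$\sum_a[\delta_ap(\sigma_a)z_a+\beta_a(z_a^2-\sigma_a)],\qquad\beta_a=h(\sigma_a)/\sqrt m,$$
with $\deg p<k$ and $\deg h<K$. Put $\alpha_a=\delta_a(p(\sigma_a)+Y\beta_a)$. The characteristic function at $(p,h)$ is
$$\exp\Big(\frac{iY}2\delta^Tp(\Sigma)\delta+\frac i4\sum_a\beta_a\delta_a^2\Big)\prod_a\frac{e^{-i\beta_a\sigma_a}}{\sqrt{1-2i\beta_a\sigma_a}}\exp\Big(-\frac{\sigma_a\alpha_a^2}{2(1-2i\beta_a\sigma_a)}\Big).$$
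It converges pointwise to
$$\exp\Big(iY\frac{\Delta^2}2\int tp\,d\nu-\frac{\Delta^2}2\int t^2p^2d\nu-\int t^2h^2d\Pi\Big).$$

For large $m$, the support assumptions give $\sum_a\delta_a^2p(\sigma_a)^2\ge c\|p\|^2$ and $\sum_ah(\sigma_a)^2\ge cm\|h\|^2$. The first yields $\sum_a\alpha_a^2\ge c\|p\|^2-C\|h\|^2$. The second shows that at least $cm$ indices satisfy $|h(\sigma_a)|\ge c\|h\|$. The modulus of the characteristic function is therefore at most
$$C\,(1+c\|h\|^2/m)^{-cm}\exp\Big(-\frac{c\|p\|^2}{1+\|h\|^2}\Big).$$
This bound decreases in $m$ and is integrable for large $m$. Dominated convergence and Fourier inversion give convergence of the densities. Scheffé's lemma completes the proof. □

Define
$$\mathcal E_k(\nu)=\min_{\deg p<k}\int(1-tp(t))^2\,d\nu(t).$$
For $\nu=\nu^{(m)}$, a minimizer $p$ gives the $k$-th conjugate gradient iterate $p(\Sigma)\delta$ for Fisher's equation $\Sigma x=\delta$, started at zero [12].

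**Theorem 3:** Suppose that the limit is $(\nu,\Pi)$ and that $\Pi$ has infinite support. Let $n/m^k\to\infty$ and $n/m^{k+1}\to0$. The infimum of the error over all distance-based rules, including those chosen with knowledge of $\mu_\pm$ and $\Sigma$, tends to
$$\Phi\Big(-\frac\Delta2\sqrt{1-\mathcal E_k(\nu)}\Big).$$

**Proof:** *Upper bound.* If $r'=p$ and $\deg p<k$, then $\Psi_-(r)-\Psi_+(r)=2\delta^Tp(\Sigma)z$. By Lemma 1, the cumulant classifier estimates this number with mean square error $O(m^k/n)\to0$. By (7), whenever $\int q^2d\nu^{(m)}$ is bounded below, its error is
$$\Phi\bigg(-\frac\Delta2\,\frac{\int q\,d\nu^{(m)}}{(\int q^2d\nu^{(m)})^{1/2}}\bigg)+o(1).\tag{8}$$
Let $q$ be the projection of 1 onto the span of $t,\dots,t^k$ in $L^2(\nu)$. This choice maximizes the limiting ratio in (8), and the maximum is $\sqrt{1-\mathcal E_k(\nu)}$.

*Lower bound.* If $\nu$ has at most $k$ support points, then $\mathcal E_k(\nu)=0$ and the stated value is the Bayes error. Otherwise, define $L$ and $Q$ as in Lemma 3 with $K=k+2$.

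Choose $M\to\infty$ so slowly that $nM^2/m^{k+1}\to0$. Call $z$ *good* if $\|z\|^2\le2\kappa m$ and $|\delta^T\Sigma^jz|\le M$ for $j=k,k+1$. This has probability tending to 1. We have
$$c_{j+1}^\pm=\operatorname{tr}\Sigma^{j+1}+(j+1)\big(z^T\Sigma^jz\mp\delta^T\Sigma^jz+\tfrac14\delta^T\Sigma^j\delta\big).$$
Two good queries with the same $(L,Q)$ therefore give the same $c_1^\pm,\dots,c_k^\pm$, and their values of $c_{k+1}^\pm$ and $c_{k+2}^\pm$ differ by $O(M)$. By Lemma 2, their samples of distances are within $C\sqrt n\,Mm^{-(k+1)/2}\to0$ in total variation.

Draw $z'$ from the conditional law of $z$ given $(L,Q)$, using fresh randomness, and run the rule on distances generated from $z'$. Both queries are good with probability $1-o(1)$, so the error changes by $o(1)$. The prediction is now a randomized function of $(L,Q)$.

By Lemma 3, its error is asymptotically at least the Bayes error for the limit of $L$. The two limiting laws are Gaussian with opposite means and a common covariance. Their Bayes rule is linear, so its error is the optimized limit of (8). □

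The polynomial used in Theorem 3 depends on $\nu$. The next theorem shows that $r_k$, which depends only on $\kappa$ and $k$, is optimal in the worst case.

**Theorem 4:** Let $n/m^k\to\infty$ and $n/m^{k+1}\to0$. Over all problems with a common covariance in $\mathcal S$ and Mahalanobis distance $\Delta$, the minimax error of distance-based rules tends to
$$\Phi\Big(-\frac\Delta2\tanh k\theta\Big).$$
The cumulant classifier with $r=r_k$ attains this limit.

**Proof:** For $q=tp_k$, we have $|q-1|\le\epsilon_k<1$ on $[1,\kappa]$, so (8) holds uniformly. For every probability measure $\nu$ on $[1,\kappa]$,
$$2\int q\,d\nu\ge\int q^2d\nu+1-\epsilon_k^2\ge2\Big((1-\epsilon_k^2)\int q^2d\nu\Big)^{1/2}.$$
Since $1-\epsilon_k^2=\tanh^2k\theta$, the upper bound follows.

For the lower bound, let $\Sigma$ be diagonal with initial entries $t_0,\dots,t_k$ and the remaining entries equally spaced in $[1,\kappa]$. Set $\delta_a=\Delta\sqrt{\nu_at_a}$ for $0\le a\le k$, and set the other coordinates to zero. Then $\nu^{(m)}=\nu_k^*$ and $\Pi$ is uniform. By (4), the residual $1-tp_k=\epsilon_kT_k\circ\tau$ is orthogonal to $t,\dots,t^k$ in $L^2(\nu_k^*)$. Hence $\mathcal E_k(\nu_k^*)=\epsilon_k^2$, and Theorem 3 applies. □

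Call a distance-based rule *monotone* if moving a training instance closer to the query never lowers the probability of predicting its class. Examples are nearest-neighbor votes with nonincreasing weights, and comparisons of kernel estimates with nonincreasing radial kernels and nonrandom bandwidths. The kernel of [1] is of this kind.

**Theorem 5:** Let $n/m\to\infty$ and $\log n=o(m)$. Over the problems of Theorem 4, the minimax error of monotone rules tends to
$$\Phi\Big(-\frac\Delta2\tanh\theta\Big)=\Phi\Big(-\frac{\Delta\sqrt\kappa}{\kappa+1}\Big).$$

**Proof:** The cumulant classifier with $r=r_1$ compares mean squared distances and is monotone. The upper bound in Theorem 4 uses only $n/m^k\to\infty$, so it applies here with $k=1$.

For the lower bound, let $\Sigma$ have the eigenvalues $\sigma_1=1$ and $\sigma_2=\kappa$, with multiplicities $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Choose $\delta$ so that $\nu^{(m)}=\nu_1^*$. A subscript $(a)$ denotes projection onto eigenspace $a$. The law $P_{u,\Sigma}$ depends only on $w_a=\|u_{(a)}\|^2$ for $a=1,2$. Let $F_w$ be its distribution function and $\phi_w$ its density.

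*Step 1: all relevant quantiles move at the same speed.* We claim that
$$\frac{\partial}{\partial w_a}F_w^{-1}(U)\to1\tag{9}$$
uniformly over $w_1+w_2\le4\kappa m$ and $U\in[1/(nm),1-1/(nm)]$. Put $t=F_w^{-1}(U)$. Differentiating the intensity (5) in $w_a$ and integrating by parts gives
$$\frac{\partial}{\partial w_a}F_w^{-1}(U)=\int_0^\infty\frac{\phi_w(t-y)}{\phi_w(t)}\,\frac{e^{-y/(2\sigma_a)}}{2\sigma_a}\,dy.$$

By (1) and Chernoff's bound, $|t-ED|\le C\sqrt{m\log(nm)}=o(m)$. Tilt the law by $e^{\lambda D}$. For small $|\lambda|$, the tilted variance is of order $m$, so some $\lambda=o(1)$ makes the tilted mean equal to $t$.

The tilted law has the form $P_{\tilde u,\tilde\Sigma}$ with $\tilde\Sigma=(I-2\lambda\Sigma)^{-1}\Sigma$. Each of its cumulants is $O(m)$, and its characteristic function at $x$ has modulus at most $(1+x^2)^{-m/4}$. By Fourier inversion, its standardized density converges uniformly to the normal density, along any admissible sequence $(w,U)$.

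Writing $\tilde\phi$ for the tilted density, we conclude that $\tilde\phi(t-y)/\tilde\phi(t)$ is uniformly bounded and tends to 1 for each $y$. The ratio in the integral is $e^{\lambda y}\tilde\phi(t-y)/\tilde\phi(t)$. Dominated convergence proves (9).

*Step 2: reduction to a shift.* The parameters of the two classes are
$$w_a^\pm=w_a^0\mp\delta_{(a)}^Tz,\qquad w_a^0=\|z_{(a)}\|^2+\tfrac14\|\delta_{(a)}\|^2.$$
Generate the squared distances as $D_i^\pm=F_{w^\pm}^{-1}(U_i^\pm)$ from independent uniform variables, and put $B_i^\pm=F_{w^0}^{-1}(U_i^\pm)$. With probability tending to 1, the parameters and all the $U_i^\pm$ lie in the range of (9). The numbers $\delta_{(a)}^Tz$ are bounded in probability. Hence, with $L=\delta^Tz$,
$$\max_{i,\pm}|D_i^\pm-(B_i^\pm\mp L)|\to0\quad\text{in probability}.$$

*Step 3: monotonicity.* Let $\psi_B(x)$ be the probability that the rule predicts $+1$ from the squared distances $\max(B_i^\pm\mp x,0)$. Fix $\varepsilon>0$. By monotonicity and Step 2, the error is at least
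$$\tfrac12E[1-\psi_B(L+\varepsilon)\mid Y=+1]+\tfrac12E[\psi_B(L-\varepsilon)\mid Y=-1]-o(1).$$
The array $B$ is a function of $\|z\|^2$, $z^T\Sigma z$ and the uniform variables. By Lemma 3 with $k=1$ and $K=2$, we may treat it as independent of $(Y,L)$ at a cost of $o(1)$.

The expression is then the error of a test between two normal laws with means $\pm(\|\delta\|^2/2+\varepsilon)$ and variance $\delta^T\Sigma\delta$. It is at least their Bayes error. Finally,
$$\frac{\|\delta\|^2}{\sqrt{\delta^T\Sigma\delta}}=\Delta\sqrt{1-\mathcal E_1(\nu_1^*)}=\Delta\tanh\theta.$$
Letting $\varepsilon\to0$ proves the theorem. □

## IV. Numerical Illustration

Table 1 evaluates Theorems 4 and 5 for $\kappa=9$ and $\Delta=4$. In this case $\tanh k\theta=(4^k-1)/(4^k+1)$. The entries are limits as $m\to\infty$, computed from the formulas. No simulation is reported.

Table 1: Limiting worst-case errors with a common covariance.

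| Instances per class | $m^{1.5}$ | $m^{2.5}$ | $m^{3.5}$ | $m^{4.5}$ |
|---|---|---|---|---|
| Best monotone rule | 11.51% | 11.51% | 11.51% | 11.51% |
| Best distance-based rule | 11.51% | 3.88% | 2.63% | 2.36% |
| Bayes rule | 2.28% | 2.28% | 2.28% | 2.28% |

With $m^{2.5}$ instances, the cumulant classifier uses only the mean and variance of the squared distances in each class. Its worst-case error is about one third of what any monotone rule achieves with $e^{\sqrt m}$ instances. Fisher's discriminant computed from the coordinates reaches the last row once $n/m\to\infty$, since the sample means and covariance then converge in norm.

## V. Conclusion

This article has measured the cost of reducing a training set to its distances from the query. For Gaussian classes, density estimation and classification both need quasi-polynomially many instances, and the constants in the exponents are exact. With a common covariance, any fixed excess error can be reached with polynomially many instances, although in general only by rules that are not monotone.

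The minimax lower bounds extend to every model containing these Gaussian distributions, such as a model of analytic densities. The upper bounds are proved only for Gaussian classes with a known eigenvalue interval, and the transitions at $n\asymp m^k$ are not treated. Procedures that also use distances between training instances lie outside the class studied here. They include the support vector machine and the variable-bandwidth form of the estimator in [1]. Theorem 2 shows that some such additional information is necessary for learning Gaussian classes from polynomially many instances.

## References

[1] Y.-J. Oyang, D. T.-H. Chang, Y.-Y. Ou, H.-G. Hung, C.-P. Wu and C.-Y. Chen. Supervised machine learning with a novel kernel density estimator. arXiv:0709.2760, 2007.

[2] P. Zhao and L. Lai. Minimax rate optimal adaptive nearest neighbor classification and regression. arXiv:1910.10513, 2019.

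[3] R. J. Samworth. Optimal weighted nearest neighbour classifiers. *Ann. Statist.* 40, 2012.

[4] A. Okuno and H. Shimodaira. Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *NeurIPS*, 2020.

[5] K. Beyer, J. Goldstein, R. Ramakrishnan and U. Shaft. When is "nearest neighbor" meaningful? *ICDT*, 1999.

[6] P. Hall, J. S. Marron and A. Neeman. Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B* 67, 2005.

[7] G. Biroli and M. Mézard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.

[8] P. J. Bickel and E. Levina. Some theory for Fisher's linear discriminant function, "naive Bayes", and some alternatives when there are many more variables than observations. *Bernoulli* 10, 2004.

[9] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.

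[10] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[11] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[12] A. Greenbaum. *Iterative Methods for Solving Linear Systems*. SIAM, 1997.

[13] I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.* 78, 1975.

[14] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[15] S. G. Bobkov, G. P. Chistyakov and F. Götze. Fisher information and the central limit theorem. *Probab. Theory Related Fields* 159, 2014.
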